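# What Sigmoidal Folding Networks Approximate on Trees of Unlimited Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation in the maximum norm on real labeled trees of unlimited height, for mappings which are uniformly continuous in the labels and possess a reset label. Sigmoidal folding networks approximate such a classification if and only if a finite tree automaton computes it. For real valued mappings which also possess a neutral label, the optimal error of networks equals the optimal error of finite tree automata. On sequences the neutral label can be dropped if the automata are given a clock. The networks may have any size, arbitrary real weights, and exact states without noise. The results hold for every bounded recursion built from arithmetic, exp, and log, including LSTM and GRU. They fail for ReLU networks, and they fail once the sine is admitted.

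## 1. Introduction

A folding network encodes a tree in a real vector, working from the leaves to the root, and computes its output from this vector. Hammer [9] proved that these networks approximate every measurable mapping in probability, and every continuous mapping in the maximum norm as long as the height is limited. For unlimited height she noted that some mappings cannot be approximated, whereas those of tree automata can. This leaves open where the border lies.

Networks are known to approximate tree automata [2], filters with fading memory [8], and all bounded mappings on unary sequences [10]. With exact arithmetic they even simulate Turing machines [12, 18]. Limitations to finite automata are known when the model is weakened by perturbations of the state [3, 4, 15], by saturation [16], or by finite arithmetic [17]. They are also known for special architectures: among languages with a neutral letter, acyclic tanh networks with positive recurrent weights recognize only the star-free ones [14].

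We leave the network untouched and make two assumptions on the *target*: it depends uniformly continuously on the labels, and some label erases the subtrees below it. For classifications we show that automata are then the only mappings which can be approximated (Theorem 7). For real valued mappings, on sequences or with a neutral label, we determine the optimal error (Corollary 10). We also show, without a reset, that no sigmoidal network, LSTM, or GRU can operate a stack with an output margin if the codes of the symbols have any positive tolerance (Corollary 8). A ReLU network does this exactly. So for unlimited height, in contrast to the positive results of [9], the activation function matters.

These results do not follow from the theorems on noise. Noise in the state fills a ball, and only finitely many disjoint balls of a given radius fit into the state space. A change of the labels may move the state only along a thin set. An analytic network can let this set wind densely around a torus and store unlimited information in the winding (Section 5). Our main step, Theorem 5, excludes such winding for all networks built from exp and log. It rests on Ax's theorem on functional transcendence [1].

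## 2. The architecture

Throughout, $B\subset\mathbb R^m$ is nonempty, compact, and the closure of its interior. Examples are a cube, or a union of arbitrarily small disjoint balls around the codes of finitely many symbols. The set $B_k^*$ consists of the empty tree nil, of height 0, and the trees $a(t_1,\dots,t_k)$ with $a\in B$ and $t_i\in B_k^*$. For $k=1$ these are sequences, read towards the root. As in [9], $g:\mathbb R^{m+kl}\to\mathbb R^l$ and $y\in\mathbb R^l$ induce the encoding
$$\tilde g_y(\mathrm{nil})=y,\qquad \tilde g_y(a(t_1,\dots,t_k))=g(a,\tilde g_y(t_1),\dots,\tilde g_y(t_k)).$$
The *error* of an approximation always means the supremum over $B_k^*$.

**Definition 1** *The* **elementary** *functions on $\mathbb R^p$ are generated from the coordinates and real constants by sums, products, exponentials, and logarithms of everywhere positive functions. A mapping $h\circ\tilde g_y$ is an* **elementary network** *if the components of $g$ are elementary, $h:\mathbb R^l\to\mathbb R^n$ is continuous, and $\tilde g_y(B_k^*)$ is bounded. It is* **sigmoidal** *if $g$ and $h$ are feedforward networks with activation $\sigma(x)=1/(1+e^{-x})$, with linear outputs in $h$.*

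Elementary functions are real analytic. They are closed under composition and under division by functions without zeros, and they include $\sigma$, tanh, softplus, and softmax. Sigmoidal networks and GRUs are therefore elementary networks. So is the standard LSTM: its forget gates receive bounded inputs, hence stay away from 1, and the cell states remain bounded.

We denote the closure of $\tilde g_y(B_k^*)$ by $Y$. It is compact, and $g(B\times Y^k)\subset Y$.

Two trees are *$\eta$-close* if they have the same structure and corresponding labels have distance at most $\eta$. For $f:B_k^*\to\mathbb R^n$ let $\mu(\eta)$ be the supremum of $|f(t)-f(t')|$ over $\eta$-close trees. A *context* $C$ is a tree in which one nil is marked, and $C[t]$ results from inserting $t$ there. Write $t\equiv t'$ if $f(C[t])=f(C[t'])$ for all $C$. This relation is a congruence.

**Definition 2** *$f$ is* **uniformly continuous** *if $\mu(\eta)\to0$ for $\eta\to0$. A label $c$ is a* **reset** *if $c(t_1,\dots,t_k)\equiv\mathrm{nil}$ for all $t_i$. A label $\iota$ is* **neutral** *if $\iota(t,\mathrm{nil},\dots,\mathrm{nil})\equiv t$ for all $t$.*

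If symbols are coded by disjoint balls, every mapping which depends only on the symbols is uniformly continuous. A separator between the records of a stream is a reset. So is a constant symbol which ignores its subtrees and has the value assigned to nil. A padding symbol is neutral.

A *finite automaton* consists of a finite set $Q$, a state $q_0$ for nil, a transition $\delta:B\times Q^k\to Q$, and an output $\lambda:Q\to\mathbb R^n$. Note that $\delta$ distinguishes only finitely many classes of labels. For $k=1$, a *clocked automaton* may use a transition $\delta_i$ and an output $\lambda_i$ depending on the number $i$ of labels read. The set $Q$ stays fixed, and all outputs lie in one finite set.

The following lemma adapts the usual simulation of automata [2] to real labels. The idea of storing a clock in one real number comes from the result on unary sequences in [10].

**Lemma 3** *Let $f$ be uniformly continuous and $\gamma>0$. If a finite or clocked automaton approximates $f$ with error at most $\epsilon$, then some sigmoidal network has error at most $\epsilon+\gamma$.*

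**Proof:** Choose $\eta$ with $\mu(\eta)\le\gamma/2$. Choose finitely many $b_i\in B$ and a continuous partition of unity $(\chi_i)$ on $B$ such that $\chi_i(a)>0$ implies $|a-b_i|<\eta$. Put $\theta=1/(3|Q|)$. Let $X\subset\mathbb R^Q$ consist of the vectors within $\theta$ of a probability vector in the maximum norm. The normalization $\nu(x)$ of the vector $(\max(x_q-\theta,0))_q$ to sum 1 is continuous on $X$. With unit vectors $\mathbf e_q$, define
$$g^*(a,x_1,\dots,x_k)=\sum_{i,q_1,\dots,q_k}\chi_i(a)\prod_j\nu(x_j)_{q_j}\;\mathbf e_{\delta(b_i,q_1,\dots,q_k)},\qquad h^*(x)=\sum_q\nu(x)_q\lambda(q).$$
The values of $g^*$ are probability vectors. By [11], sigmoidal networks $g$ and $h$ approximate $g^*$ within $\theta$ on $B\times X^k$ and $h^*$ within $\gamma/2$ on $X$. Put $y=\mathbf e_{q_0}$.

Let $Q(t)$ be the set of states which the automaton reaches on trees $\eta$-close to $t$. By induction, $\tilde g_y(t)$ is within $\theta$ of a probability vector supported on $Q(t)$, and so $\nu(\tilde g_y(t))$ is supported on $Q(t)$. Every $q\in Q(t)$ satisfies $|\lambda(q)-f(t)|\le\epsilon+\gamma/2$. This proves the claim for finite automata.

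A clocked automaton uses finitely many different pairs $(\delta_{i+1},\lambda_i)$. Assign disjoint compact intervals in $(0,1)$ to them. Choose a sigmoidal network $\kappa$ which maps each interval onto a set containing all the intervals. By compactness some $u$ has, for all $i$, its iterate $\kappa^i(u)$ in the interval of $(\delta_{i+1},\lambda_i)$. Add a coordinate which starts at $u$ and is updated by $\kappa$, and let $g^*$ and $h^*$ use the pair which it indicates. □

## 3. The set of encodings

Fix an elementary $g$ together with an expression for it. A *scheme* $S$ is a finite tree of fan-out $k$ with a separate variable in $\mathbb R^m$ at every node and a fixed *leaf vector* in $\mathbb R^l$ at every nil. A *labeling* assigns values to the variables. Recursive application of $g$ yields an elementary mapping $\Phi_S$ from labelings to $\mathbb R^l$. The *rank* of $S$ is the maximum rank of the Jacobian of $\Phi_S$. Having rank at least $r$ is an open condition on the leaf vectors.

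A sequence $S_1,S_2,\dots$ is a *chain* if each $S_T$ results from $S_{T+1}$ by fixing all variables in some subtrees and replacing these subtrees by their values. Then $\Phi_{S_T}$ is a restriction of $\Phi_{S_{T+1}}$ to an affine subspace, and the ranks do not decrease.

An *$r$-test* is a pair $(\pi,\xi)$ of a linear mapping $\pi:\mathbb R^l\to\mathbb R^r$ and a point $\xi\in\mathbb R^r$. A labeling $a$ is *pinned* by a set $G$ of $r$-tests if, for some $(\pi,\xi)\in G$,
$$\pi\Phi_S(a)=\xi\quad\text{and the Jacobian of }\pi\Phi_S\text{ at }a\text{ has rank }r.$$
We then call $\Phi_S(a)$ a *pinned value*. For $r=0$ the only test pins every labeling. In a chain, pinned values of $S_T$ are pinned values of $S_{T+1}$.

By the implicit function theorem, pinning is *stable*: after a sufficiently small change of the leaf vectors there is still a pinned labeling near $a$, with a value near $\Phi_S(a)$.

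**Lemma 4** *Let $S$ have rank at least $r$, and let $\eta>0$. There is a finite set $G$ of $r$-tests with the following property. For all leaf vectors in a neighborhood of those of $S$, every labeling in $B$ is $\eta$-close to a pinned labeling in $B$.*

**Proof:** Some $r\times r$ minor of the Jacobian is a nonzero analytic function, hence nonzero on a dense set. Let $\pi$ project onto its rows. Since $B$ is compact and the closure of its interior, there are finitely many interior labelings $a_i$ with nonzero minor such that every labeling in $B$ is $\eta/2$-close to one of them. Take the tests $(\pi,\pi\Phi_S(a_i))$ and use stability. □

We want to show that a whole chain has only finitely many pinned values, although its expressions grow without limit. Two known results are needed.

**(A)** *Ax's theorem* [1, Theorem 3]. Let $\mathbb F$ be a field of characteristic 0, and let $\Delta$ be a finite set of derivations with common field of constants $\mathbb K$. Let $u_1,\dots,u_d\in\mathbb F$ be $\mathbb Q$-linearly independent modulo $\mathbb K$, and let $w_i\ne0$ satisfy $\partial w_i=w_i\,\partial u_i$ for all $\partial\in\Delta$. Then for every finite tuple $z$ in $\mathbb F$,
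$$\operatorname{trdeg}_{\mathbb K}\mathbb K(z,u,w)\ \ge\ d+\operatorname{rank}\,(\partial z,\partial u)_{\partial\in\Delta}.$$
Ax states this without $z$. Adjoining an element which raises the rank also raises the transcendence degree, which gives the form above.

**(O)** *O-minimality* [6, 7]; see [5] for the dimension theory. Call a set *definable* if it is first order definable, with parameters, in the real field with exp and the restricted analytic functions.

- Every definable set is a finite union of definable connected analytic submanifolds, called cells.
- Closure and projection do not raise the dimension.
- If finitely many definable sets cover $\mathbb R^p$, the union of their interiors is dense.
- If $L$ is definable, $\dim L\le r$, and $\pi:L\to\mathbb R^r$ is definable, then there is a number $K$ such that the fibers over a dense subset of $\mathbb R^r$ have at most $K$ points.

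**Theorem 5** *Let $S_1,S_2,\dots$ be a chain of schemes of rank at most $r$. Then the images of all $\Phi_{S_T}$ lie in a single definable set of dimension at most $r$. For every finite set of $r$-tests, the chain has only finitely many pinned values.*

**Proof:** Write $\Phi_T=\Phi_{S_T}:\mathbb R^{p_T}\to\mathbb R^l$. Initial terms of the chain may be discarded. For the first claim we can therefore assume that all ranks equal $r$. If $r=0$, all $\Phi_T$ are the same constant, so let $r\ge1$.

Choose a point $a_1$ where the Jacobian of $\Phi_1$ has rank $r$, and let $a_T$ be the corresponding point of $\mathbb R^{p_T}$. By the constant rank theorem, $\Phi_T$ is near $a_T$ a submersion onto the germ of an $r$-dimensional analytic manifold. These germs are nested and have equal dimension. Hence they are all the same germ $\Lambda$.

*Step 1: an upper bound on a transcendence degree.* The *exponents* of $\Phi_T$ are the arguments of the exponentials and the values of the logarithms in its expression. Let $U_T$ be the $\mathbb Q$-vector space spanned by these functions and all real constants, and put $D_T=\dim_{\mathbb Q}U_T/\mathbb R$. Let $\mathbb E_T$ be the field generated over $\mathbb R$ by the variables and by all $u$ and $e^u$ with $u\in U_T$. Then $\mathbb E_T$ contains the components of $\Phi_T$, and
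$$\operatorname{trdeg}_{\mathbb R}\mathbb E_T\le p_T+D_T.\tag{1}$$
To see this, adjoin the exponents in the order of evaluation. When an exponent $u$ is reached, one of $u$ and $e^u$ is already in the field. If $u$ is in the previous span, nothing changes. Otherwise the dimension grows by one and the transcendence degree by at most one.

*Step 2: exponents which are functions of the encoding.* Let $H_T$ be the space of analytic germs $\varphi$ on $\Lambda$ such that $\varphi\circ\Phi_T$ agrees near $a_T$ with an element of $U_T$. Its dimension over $\mathbb Q$ modulo $\mathbb R$ is finite. Restriction maps $U_{T+1}$ into $U_T$, because the exponents in the fixed subtrees become constants. Hence $H_{T+1}\subset H_T$. After discarding initial terms, all $H_T$ are the same space.

Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be a basis of this space modulo $\mathbb R$, and let $v_T\in U_T^d$ agree with $\varphi\circ\Phi_T$ near $a_T$. Note that $v_T$ is real analytic on all of $\mathbb R^{p_T}$. With $x$ denoting the coordinates of $\mathbb R^l$ restricted to $\Lambda$, we claim that
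$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\varphi,e^{\varphi})\le r+d.\tag{2}$$

Fix $T$. Composition with $\Phi_T$ identifies the field in (2) with $\mathbb E'=\mathbb R(\Phi_T,v_T,e^{v_T})\subset\mathbb E_T$. Choose analytic coordinates at $a_T$ in which $\Phi_T$ depends only on the first $r$. On the field of meromorphic germs at $a_T$, let $\Delta$ consist of the partial derivatives in the other $p_T-r$ coordinates, and let $\mathbb K$ be its field of constants. Then $\mathbb E'\subset\mathbb K$.

The elements of $U_T\cap\mathbb K$ are exactly those elements of $U_T$ which locally factor through $\Phi_T$. Thus $v_T$ is a basis of $U_T\cap\mathbb K$ modulo $\mathbb R$. Extend it to a basis of $U_T$ modulo $\mathbb R$. The $D_T-d$ new elements are $\mathbb Q$-linearly independent modulo $\mathbb K$. Apply (A) to them, with the original variables as $z$. These variables have rank $p_T-r$ with respect to $\Delta$. Since $\mathbb E'\subset\mathbb K$, we obtain
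$$\operatorname{trdeg}_{\mathbb E'}\mathbb E_T\ge(D_T-d)+(p_T-r).$$
Subtracting this from (1) proves (2).

*Step 3: one set for all $T$.* Let $\mathfrak p$ be the ideal of real polynomials which vanish on $(x,\varphi,e^\varphi)$. The set
$$Z=\{(x,v)\in\mathbb R^{l+d}\mid (x,v,e^v)\text{ is a zero of }\mathfrak p\}$$
is definable and independent of $T$. The mapping $(\Phi_T,v_T)$ takes values in $Z$ near $a_T$, and hence everywhere by the identity theorem.

Decompose $Z$ into cells. Suppose that the preimage of a cell $\Gamma$ under some $(\Phi_T,v_T)$ has an interior point. Then the coordinates $v_1,\dots,v_d$ are $\mathbb Q$-linearly independent modulo $\mathbb R$ on $\Gamma$. Indeed, a relation would hold for $v_T$ on an open set, hence everywhere, and hence for $\varphi$. Since $\Gamma$ is connected and analytic, the same independence holds for the germs at any of its points.

Apply (A) at such a point, with all partial derivatives of a chart of $\Gamma$ and with $z=x$. This gives
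$$d+\dim\Gamma\le\operatorname{trdeg}_{\mathbb R}\mathbb R\big((x,v,e^v)|_\Gamma\big)\le r+d.$$
The second inequality follows from (2), because these functions satisfy all equations in $\mathfrak p$. So $\dim\Gamma\le r$.

Let $L$ be the closure of the projection to $\mathbb R^l$ of all cells of dimension at most $r$. By (O), $\dim L\le r$, and every $\Phi_T$ maps a dense set into $L$. By continuity $L$ contains the entire image of $\Phi_T$.

*Step 4: pinned values.* For a test $(\pi,\xi)$ choose $K$ as in (O). Suppose that the test pins $K+1$ different values. At the corresponding labelings the mappings $\pi\Phi_T$ are submersions, so they have continuous local sections. These give $K+1$ different points of $L$ above every point near $\xi$, a contradiction. □

For polynomial $g$ the Zariski closure can serve as $L$, as in the realization theory of polynomial systems [19]. The count behind (2) is the predimension argument from the model theory of exponentiation; see [13]. The additional point here is that the spaces $H_T$ decrease along a chain. Thus one finite system of equations describes the encodings at all heights.

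## 4. Approximation of classifications

The next statement concerns the network alone. A scheme is *complete of height $T$* if all its nil places have depth $T$.

**Proposition 6** *For every elementary network and $\eta>0$ there are a finite set $P$ and, for all large $T$, a complete scheme $S_T$ of height $T$ with leaf vectors in $Y$ such that the following holds. Every labeling of $S_T$ in $B$ is $\eta$-close to a labeling in $B$ whose value lies in $P$.*

**Proof:** Let $r_T$ be the *minimum* rank of a complete scheme of height $T$ with leaf vectors in $Y$. Fixing the lowest labels in $B$ shows that $r_T\le r_{T+1}\le l$. Hence $r_T$ equals some $r$ for all $T\ge T_0$.

Consider the compact space of assignments of pairs $(a_w,x_w)\in B\times Y$ to the nodes $w$ of the infinite $k$-ary tree. Let $\Omega_T$ consist of the assignments such that

- $x_w=g(a_w,x_{w1},\dots,x_{wk})$ at all depths less than $T$, and
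- the complete scheme whose leaf vectors are the $x_w$ at depth $T$ has rank at most $r$.

The sets $\Omega_T$ are nonempty, closed, and decreasing. A point in their intersection yields a chain $(S_T)$ of complete schemes of rank at most $r$.

Every complete scheme of height $T_0$ with leaf vectors in $Y$ has rank at least $r$. By Lemma 4 and compactness of $Y$, one finite set $G$ of $r$-tests serves all these schemes. Let $P$ be the set of values of the chain pinned by $G$. It is finite by Theorem 5.

Given a labeling of $S_T$ in $B$, with $T\ge T_0$, keep the labels at depth $T_0$ and below. They produce vectors in $Y$ at depth $T_0$. The labels above can then be moved within $B$ by at most $\eta$ such that the labeling is pinned. □

**Theorem 7** *Let $f:B_k^*\to\{0,1\}$ be uniformly continuous and possess a reset. The following are equivalent:*

1. *Some elementary network approximates $f$ with error less than $1/2$.*
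2. *A finite automaton computes $f$.*
3. *Sigmoidal networks approximate $f$ with arbitrarily small error.*

**Proof:** Lemma 3 shows that 2 implies 3, and 3 clearly implies 1. Assume 1, with error $\epsilon<1/2$. Choose $\eta$ with $\mu(\eta)<1$, so that $\eta$-close trees are equivalent. Take $P$ from Proposition 6. We show that $\equiv$ has at most $|P|$ classes. These classes then form the states of an automaton for $f$.

Let $|P|+1$ trees $t_i$ be given, and choose a large $T$ exceeding their heights. Fill each $t_i$ up to a complete tree of height $T$, putting the reset label at all new nodes. Whatever trees are inserted at its nil places, the result is equivalent to $t_i$. This remains true after moving the labels by at most $\eta$.

By Proposition 6 we can move them such that two of the labelings, say those of $t_i$ and $t_j$, have the same value in $S_T$. Each leaf vector of $S_T$ is a limit of encodings of trees. Inserting these trees gives a sequence of trees equivalent to $t_i$ and a sequence of trees equivalent to $t_j$ whose encodings have the same limit. In every context $C$ the network outputs on the two sequences have the same limit, too. Hence $|f(C[t_i])-f(C[t_j])|\le2\epsilon<1$, and $t_i\equiv t_j$. □

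In particular, consider any nonregular tree language with a reset symbol, and any sigmoidal network. However small the balls around the codes of the symbols are chosen, the network fails to recognize the language with a positive output margin.

Proposition 6 also applies to tasks without a reset. Let $k=1$, and let $B$ consist of three disjoint intervals meaning *push 0*, *push 1*, and *pop*. Let $\mathrm{top}$ map a sequence to the top symbol of a stack which initially contains infinitely many zeros.

**Corollary 8** *Every elementary network has error at least $1/2$ on $\mathrm{top}$. A ReLU network with bounded states and encoding dimension 1 computes $\mathrm{top}$ exactly.*

**Proof:** Apply Proposition 6 to the two push intervals, and choose a large $T$ with $2^T>|P|$. Two sequences which push different words of length $T$ lead from one vector $x\in Y$ to the same state. Append pops until the words show different top symbols. Approximating $x$ by encodings shows that twice the error is at least 1.

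For the second claim use a Cantor encoding as in [18]. Start at $x=0$ and put $h(x)=\min(1,\max(0,3x-1))$. Pushing $b$ is $x\mapsto(x+2b)/3$, and popping is $x\mapsto3x-2h(x)$. Call these mappings $g_1,g_2,g_3$ and their intervals $I_1,I_2,I_3$. They preserve the Cantor set. For large $K$, the ReLU network $g(a,x)=\sum_i\max(0,g_i(x)-K\operatorname{dist}(a,I_i))$ selects the right one. □

A fourth interval which sets $x$ to 0 adds a reset. So Theorem 7 is false for ReLU networks.

## 5. Approximation of real valued mappings

For real valued $f$, each identification of two trees as above costs $2\epsilon$, and these costs could accumulate with the height. We avoid this by constructing an automaton which follows exact computations of the network on nearby inputs.

**Theorem 9** *Let $f:B_k^*\to\mathbb R^n$ be uniformly continuous and possess a reset. Let an elementary network approximate $f$ with error at most $\epsilon$, and let $\gamma>0$.*

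*(a) If $f$ possesses a neutral label, some finite automaton has error at most $\epsilon+\gamma$.*

*(b) If $k=1$, some clocked automaton has error at most $\epsilon+\gamma$.*

**Proof:** Let $c$ be the reset, and choose $\eta$ with $\mu(2\eta)\le\gamma/3$. Let $R(t)$ be the closure of the set of encodings of all trees which are $\eta$-close to a tree equivalent to $t$. By continuity, the following hold for all $a',c'\in B$ within $\eta$ of $a$ and $c$, respectively:
$$|h(x)-f(t)|\le\epsilon+\mu(\eta)\quad\text{for }x\in R(t),\tag{3}$$
$$g(a',R(t_1),\dots,R(t_k))\subset R(a(t_1,\dots,t_k)),\qquad g(c',Y^k)\subset R(\mathrm{nil}).\tag{4}$$

*Step 1: histories.* We follow the path of first successors. A *step* has labels $a=(a^1,\dots,a^k)\in B^k$ and side data $s=(s^2,\dots,s^k)$ with $s^i\in Y^k$. It acts on $Y$ by
$$F(a,s,x)=g\big(a^1,x,g(a^2,s^2),\dots,g(a^k,s^k)\big).$$
For $k=1$ there are no side data, and $F=g$.

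A *history* is a sequence $\omega=(a_i,s_i,x_i)_{i\le0}$ with $x_i\in Y$ and $x_i=F(a_i,s_i,x_{i-1})$. Its *state* is $x_0$. Histories form a compact metrizable space. It is nonempty by compactness, since arbitrarily long finite runs exist. By Zorn's lemma choose a minimal nonempty compact set $\mathcal M$ of histories which is closed under appending steps. By minimality:

$(*)$ Every nonempty subset of $\mathcal M$ which is closed under appending steps is dense in $\mathcal M$.

The histories obtained by appending one step to an element of $\mathcal M$ form a compact subset of this kind, so they exhaust $\mathcal M$. Hence $\mathcal M$ is also closed under deleting the last step. It therefore contains all *variants* of its elements. These are the histories obtained by changing finitely many $a_i$ and recomputing the later states.

Let $M$ be the compact set of states of histories in $\mathcal M$. Since $M\subset g(B\times Y^k)$, its elements can occur as the side arguments in $F$. Consequently,
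$$g(B\times M^k)\subset M.\tag{5}$$

*Step 2: finite sets which can always be reached.* Making the labels of the last $T$ steps of $\omega$ variable defines a chain $S_T(\omega)$, $T\ge0$. Let $r$ be the *maximum* of these ranks over all $T$ and all $\omega\in\mathcal M$. For some $T_1\ge1$, the scheme $S_{T_1}(\omega)$ has rank $r$ on a nonempty open subset of $\mathcal M$.

By $(*)$, every history in $\mathcal M$ can be prolonged into this subset by at least $T_1$ steps. So for every $x\in M$ there is a finite nonempty word of side data such that the scheme which starts at $x$ and uses this word has rank $r$. Lemma 4 and compactness of $M$ yield a finite set $\Sigma$ of such words and a finite set $G$ of $r$-tests with this property:

$(**)$ Each $x\in M$ has a word $\mathbf s(x)\in\Sigma$ such that every labeling in $B$ of the scheme with start $x$ and side data $\mathbf s(x)$ is $\eta$-close to a pinned labeling in $B$.

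Let $P(\omega)$ be the set of pinned values of all schemes obtained by prolonging some $S_T(\omega)$ by a word from $\Sigma$, with variable labels. These schemes form finitely many chains of rank at most $r$. By Theorem 5, $P(\omega)$ is finite. It contains the pinned values in $(**)$ for the state of $\omega$. Variants have the same set $P(\omega)$, since their schemes agree for large $T$.

By stability of pinning, each point of $P(\omega)$ is close to a point of $P(\omega')$ whenever $\omega'$ is close enough to $\omega$. Thus the sets $\{\omega:|P(\omega)|\le j\}$ are closed. They cover $\mathcal M$, so by Baire's theorem one of them has nonempty interior. The points of this interior where $|P(\omega)|$ is largest form a nonempty open set $V$. On $V$ the cardinality is a constant $K$, and therefore $P$ is continuous on $V$ in the Hausdorff metric.

*Step 3: proof of (a).* Let $\iota$ be neutral. Call a step *idle* if its labels are within $\eta$ of $(\iota,c,\dots,c)$; its side data are arbitrary. Call a set *invariant* if it is nonempty, compact, and closed under idle steps. By (4), every $R(t)$ is invariant.

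Fix $\omega_0\in V$ and put $Q=P(\omega_0)\cap M$. We claim that *$Q$ meets every invariant set $N\subset M$.* Consider the histories in $\mathcal M$ which have a variant with state in $N$. They form a nonempty set. It is closed under appending steps, because in the variant the new step can be made idle. By $(*)$ it is dense. For each of its elements $\omega$, apply $(**)$ to the variant, with labels $(\iota,c,\dots,c)$ in every step. This shows that $P(\omega)$ meets $N$. Since $N$ is closed and $P$ is continuous at $\omega_0$, the claim follows.

By (4) and (5), $R(\mathrm{nil})\cap M$ is nonempty, hence invariant. Choose $q_0\in Q$ in this set. By (5) and the claim we can choose $\delta(a,q_1,\dots,q_k)\in Q$ in the smallest invariant set containing $g(a,q_1,\dots,q_k)$. Put $\lambda=h|_Q$. By (4) and induction, the state of this automaton on $t$ lies in $R(t)$. Now (3) proves (a).

*Step 4: proof of (b).* Appending $c$ to any history in $\mathcal M$ gives a history $\omega^*$ with state $x^*\in R(\mathrm{nil})$. As $k=1$, all prolongations of $\omega^*$ by $i$ steps are variants of one another. Denote their common set $P(\cdot)$ by $P_i$.

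By $(*)$ and compactness there is a number $J$ such that every history in $\mathcal M$ can be prolonged into $V$ by at most $J$ steps. Enlarge $J$ so that it also bounds the lengths of the words in $\Sigma$. We can then choose times $i_1<i_2<\dots$ with
$$i_1\le J,\qquad J\le i_{\nu+1}-i_\nu\le2J,\qquad |P_{i_\nu}|=K.$$

The automaton rounds each label to a fixed finite $\eta$-net of $B$. It stores an *anchor*, initially $x^*$, and a buffer of the rounded labels read since the anchor was set. Running $g$ from the anchor through the buffer gives its current vector, and it outputs $h$ of this vector.

Let $x$ be the current vector at time $i_\nu$. After $|\mathbf s(x)|$ further labels, the automaton moves these labels as in $(**)$. It takes the resulting point of $P_{i_\nu}$ as its new anchor and empties the buffer. The moved blocks do not overlap. So the current vector is always reached from $x^*$ on a sequence $2\eta$-close to the input. By (3) and (4) the error is at most $\epsilon+\mu(\eta)+\mu(2\eta)$.

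At any given time at most $2K+1$ anchors are possible, and the buffer has length at most $3J$. The next configuration is determined by the time, the anchor, the buffer, and the new label. Number the configurations at each time by one fixed finite set, and round the outputs, which lie in the compact set $h(Y)$, within $\gamma/3$. This gives the required clocked automaton. □

Together with Lemma 3 we obtain the optimal error.

**Corollary 10** *Let $f$ be uniformly continuous and possess a reset and a neutral label. Then the infimum of the error is the same for sigmoidal networks, for elementary networks, and for finite automata. In particular, sigmoidal networks approximate $f$ arbitrarily well if and only if $f$ is a uniform limit of finite automata. For $k=1$ the same holds without a neutral label, with clocked automata in place of finite automata.*

For an example, let $k=1$ and let $B$ consist of three disjoint intervals meaning *reset*, *neutral*, and *increment*. Let $f=\cos(2\pi\alpha j)$, where $\alpha$ is irrational and $j$ counts the increments since the last reset. On a repeated increment label the output of a finite automaton is eventually periodic, while $f$ is dense in $[-1,1]$ along every arithmetic progression. So every elementary network has error at least 1, which is no better than the constant 0. This example also shows why our assumptions on labels and networks are needed.

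*The labels need tolerance.* If the intervals shrink to points, the complex recursion $z\mapsto p(a)z+q(a)$ with interpolating polynomials $p$ and $q$ computes $f$ exactly.

*The states must be bounded.* With the time $i$ as a coordinate, sigmoids of gain $K+i$ recognize the three intervals with errors exponentially small in $K+i$. These errors are summable even after multiplication by $i$. For large $K$ the count $j$ can thus be maintained with arbitrarily small error.

*Analyticity is not enough.* Let $\rho$ be small, and let the sigmoidal network $\beta$ be within $\rho$ of $2\pi$ on the increment interval and within $\rho$ of 0 on the others. Starting at $\theta=0$, put $\theta'=\theta+\beta(a)-\sin\theta$. By induction $\theta$ stays within $2\rho$ of $2\pi$ times the total number of increments. The points $z=e^{\mathrm i\theta}$ and $w=e^{\mathrm i\alpha\theta}$ obey the bounded analytic recursion
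$$z'=ze^{\mathrm iu},\qquad w'=we^{\mathrm i\alpha u},\qquad u=\beta(a)-\operatorname{Im}z.$$
By Lemma 3, a sigmoidal network reading $(a,w)$ can store the value $w_0$ of $w$ at the last reset, initially 1, with any accuracy. Then $\operatorname{Re}(w\bar w_0)$ approximates $f$ as well as we like. The encodings $(z,w)$ lie on a dense curve in the torus, which is the behavior that Theorem 5 excludes.

Finally, *the reset cannot be dropped in Theorem 9(b).* Let $B=[0,\frac14]\cup[\frac34,1]$. Let $j$ be the number of labels from the first label in $[\frac34,1]$ onwards, with $j=0$ if there is none. Put $f=\cos\psi_j$, where $\psi_j=2\sum_{\nu=1}^{j}\arctan(1/\nu)$. Starting at $u=x=z=1$, let
$$u'=\sigma\big(K(\tfrac12-a)\big)(3u^2-2u^3),\qquad x'=u'+\frac{(1-u')x}{\sqrt{1+x^2}},\qquad z'=u'+(1-u')z\,\frac{1+\mathrm ix^2}{1-\mathrm ix^2}.$$
Take $K$ large and put $\rho=\sigma(-K/4)$. While $j=0$, all three values are $1+O(\rho)$. Afterwards $u\le\rho(3\rho)^{j-1}$. Summing the errors gives $x^{-2}=j+1+O(\rho)$ and then $z=e^{\mathrm i\psi_j}+O(\rho)$, uniformly in $j$. So elementary networks approximate $f$ arbitrarily well.

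On the other hand, $\psi_j-2\log j$ converges. If $j'$ is much larger than $j$, appending labels moves the phase belonging to $j$ through full periods in small steps while the phase belonging to $j'$ hardly changes. Hence there are arbitrarily many sequences of a common length of which any two have a common continuation with values of $f$ at least $1/2$ apart. Every clocked automaton therefore has error at least $1/4$.

## 6. Conclusion

For uniformly continuous classifications with a reset, the tree automata named in [9] exhaust what sigmoidal folding networks can approximate on inputs of unlimited height. For real valued mappings of this kind, automata attain the same optimal error as networks, given a neutral label or, on sequences, a clock. Real weights, infinite precision, and gates add nothing on these tasks, whereas a piecewise linear or a periodic activation does.

We have not characterized the approximable mappings on exactly coded symbols, or those without a reset. It remains open in particular whether a neutral label alone suffices in Theorem 7, and which automata replace the clocked ones in Theorem 9(b) for $k\ge2$.
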